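# Perfect Memory Capacity of an Oscillator Neural Network with Optimal Real Number Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random binary patterns can be made linearly stable in a network of $N$ pairwise coupled phase oscillators, with every other in-phase/anti-phase state unstable. The synapses are real numbers of unlimited range and precision. The coupling function vanishes at in-phase and anti-phase, where its slopes are $1$ and $-\gamma<0$. Symmetric synapses store at most one pattern for the sine function ($\gamma=1$), and their capacity is of order $N$ for $0<\gamma<1$. Asymmetric synapses have a capacity of order $N^2$ for $0<\gamma<1$. If $O(1/\varepsilon)$ reference oscillators with pattern-independent phases are added, they store $(1-\varepsilon)N^2$ patterns for every $\gamma>0$, including the sine function. They cannot store $(1+\varepsilon)N^2$. These results concern local stability and do not estimate basins of attraction.

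## I. Introduction

A population of oscillating neurons can represent a binary pattern by splitting into two groups that fire in anti-phase. In a sine-coupled phase model, every such splitting is an equilibrium, whatever the real synaptic weights are. Whether a pattern is held without error is therefore a question of stability.

Aonishi [1] studied this model under the standard Hebb rule. He obtained a capacity of $0.042N$ for approximate retrieval, but found numerically that the patterns themselves become unstable once more than two are stored. He also observed that approximate retrieval improves when the coupling function has *gaps*, made by multiplying $\sin\phi$ by $\gamma<1$ on the anti-phase half of the circle.

Later work stabilized the patterns by adding interactions. A uniform second harmonic gives an error-free capacity of order $N/\log N$ [2], and many-body couplings give superlinear capacities [3,4]. Pairwise networks can have exponentially many stable states [5], but these are fixed by the graph and the data must be encoded into them. Weights have also been trained to assign stability to chosen binary states under second-harmonic forcing [6]. To our knowledge, the optimum over all synapses has not been determined for the model of [1].

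In this paper, we keep that model and its linear stability criterion, and replace the Hebb rule by optimal real synapses. We also require every unstored binary state to be unstable. For unbiased random patterns we prove the following capacities.

| Coupling | Symmetric synapses | Arbitrary synapses | Arbitrary synapses and $O(1/\varepsilon)$ references |
|---|---|---|---|
| $\gamma=1$ | at most $1$ | at least $(\frac12-\varepsilon)N$ | $(1\pm\varepsilon)N^2$ |
| $0<\gamma<1$ | $\Theta(N)$ | $\Theta(N^2)$ | $(1\pm\varepsilon)N^2$ |

The last column amounts to one pattern per synapse. By comparison, $N$ threshold neurons without self-couplings hold about $2N$ patterns at best, because each pattern imposes $N$ inequalities [7]. We build networks in which each pattern imposes a single equation, or a bounded number of them. That one scalar test per pattern permits a quadratic capacity is known from familiarity discrimination [8]. Here the test is performed by the stability of the state itself, and it has no false positives.

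## II. Analysis of an oscillator network based on symmetric synapses

We consider the phase equation
$$
\frac{d\phi_i}{dt}=-\sum_j J_{ij}\,g(\phi_i-\phi_j). \tag{1}
$$
The $2\pi$-periodic function $g$ is $C^1$ near $0$ and $\pi$, with $g(0)=g(\pi)=0$, $g'(0)=1$ and $g'(\pi)=-\gamma$, where $\gamma>0$ is fixed. This includes the sine function and the gap functions of [1].

Every *binary state* $e^{i\phi_j}=x_j\in\{\pm1\}$ is an equilibrium. For $\sigma=\pm1$ put
$$
w(\sigma)=\frac{1+\gamma}{2}(r+\sigma),\qquad r=\frac{1-\gamma}{1+\gamma},\qquad s(\sigma)=|w(\sigma)|,
$$
so that $w(1)=1$ and $w(-1)=-\gamma$. The linearization at $x$ is
$$
\dot u_i=\sum_jJ_{ij}\,w(x_ix_j)(u_j-u_i). \tag{2}
$$
In the variables $v_i=x_iu_i$ it reads
$$
\dot v_i=\sum_jJ_{ij}\big[s(x_ix_j)v_j-w(x_ix_j)v_i\big]=:(A_x(J)v)_i. \tag{3}
$$
The diagonal of $J$ plays no role, and the uniform phase shift always gives an eigenvalue $0$.

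A matrix is *Hurwitz* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. The state $x$ is *stable* if $0$ is a simple eigenvalue of $A_x$ and all others have negative real part. It is *unstable* if $A_x$ is. These properties persist under small changes of the weights, and there are finitely many states. Hence a parameter can be chosen small or large enough for all states at once.

Let $\xi^1,\dots,\xi^p$, $p\ge1$, be independent and uniform in $\{\pm1\}^N$. A network with $k$ *reference oscillators* has $N+k$ oscillators and a fixed vector $\tau\in\{\pm1\}^k$. It **stores the patterns perfectly** if the states $\pm(\xi^\mu,\tau)$ are stable and all other binary states are unstable. Unless references are mentioned, $k=0$.

We write "w.h.p." for probability tending to one as $N\to\infty$, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The number $\varepsilon>0$ is arbitrary and fixed. We use two facts from Odlyzko [9].

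- **(O1)** An affine subspace of codimension $d$ contains at most a fraction $2^{-d}$ of the binary vectors.
- **(O2)** W.h.p., the span of at most $N-10N/\log N$ random binary vectors contains no binary vectors except these and their negatives.

In (O2), one of the vectors may be $\mathbf 1$, as is seen by multiplying all of them entrywise by a common random binary vector.

Now let $J$ be symmetric. Then (2) is the gradient flow of $\mathcal E_x/2$, where
$$
\mathcal E_x(u)=\sum_{i<j}J_{ij}\,w(x_ix_j)(u_i-u_j)^2 .
$$
The state is stable if and only if $\mathcal E_x(u)>0$ for all nonconstant $u$. It is unstable if $\mathcal E_x$ takes a negative value.

**Upper bound.** Suppose that $\xi^1,\dots,\xi^p$ are any stable states, and put
$$
C_{ij}=\frac1p\sum_\mu\xi^\mu_i\xi^\mu_j,\qquad Y_{ij}=\frac{r+C_{ij}}{1+rC_{ij}}.
$$
Assume that $Y$ is positive semidefinite, and let $y$ be a centered Gaussian vector with covariance $Y$. Since $Y_{ii}=1$,
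$$
\frac1p\sum_\mu\mathbb E\,\mathcal E_{\xi^\mu}(\xi^\mu\circ y)
=(1+\gamma)\sum_{i<j}J_{ij}\big[r+C_{ij}-(1+rC_{ij})Y_{ij}\big]=0 .
$$
Hence each $\xi^\mu\circ y$ is almost surely a constant vector, and all the $\xi^\mu$ agree up to sign.

For $\gamma=1$ we have $Y=C$, which is always positive semidefinite. This case is closely related to the known fact that a binary local minimum of the XY energy is a maximum cut [10].

For $0<\gamma<1$, take random patterns with $p/N\to\alpha>1$. Let $f$ be $C^3$ near $0$ and $C^1$ near $1$. By El Karoui [11, Theorem 2.1], the matrix $(f(C_{ij}))$ differs from
$$
\Big(f(0)+\frac{f''(0)}{2p}\Big)\mathbf 1\mathbf 1^T+f'(0)C+\big(f(1)-f(0)-f'(0)\big)I
$$
by $o(1)$ in operator norm, in probability. Also, $\lambda_{\min}(C)\to(1-\alpha^{-1/2})^2$ [12]. Taking $f(t)=(r+t)/(1+rt)$ gives
$$
\lambda_{\min}(Y)\ge(1-r^2)(1-\alpha^{-1/2})^2-r(1-r)-o(1).
$$
This is positive if $(1-\alpha^{-1/2})^2>r/(1+r)=(1-\gamma)/2$. The patterns then cannot all be stable, and neither can any larger set containing them.

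**Lower bound.** Let $0<\gamma<1$ and $p\le(\frac12-\varepsilon)N$. Let $V$ be the span of $\mathbf 1$ and the patterns, $P$ the orthogonal projector onto $V$, and $P^\perp=I-P$. We use the projection rule [13] with a weak uniform inhibition,
$$
J=P-\delta\,\mathbf 1\mathbf 1^T .
$$
At $\delta=0$ and $x=\xi^\mu$, the relations $P\mathbf 1=\mathbf 1$ and $Px=x$ give
$$
\mathcal E_x(u)=\frac{1-\gamma}2|P^\perp u|^2+\frac{1+\gamma}2|P^\perp(x\circ u)|^2. \tag{4}
$$

Let $S$ be either set on which $x$ has constant sign. W.h.p. all these sets have $|S|\ge(1-\varepsilon)N/2$. By (O1), the restrictions to $S$ of $\mathbf 1$ and the other $p-1$ patterns are linearly independent, except with probability at most $2^{p-|S|}$. So w.h.p. this holds for all $\mu$ and $S$.

If (4) vanishes, then $u\pm x\circ u$ lies in $V$ and vanishes on one such $S$. It is therefore a multiple of $\mathbf 1\pm x$. Thus the kernel of (4) is spanned by $\mathbf 1$ and $x$.

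For any binary $x$ and any $\delta$,
$$
\mathcal E_x(x)=-\gamma|P^\perp x|^2+\gamma\delta\sum_{i<j}(x_i-x_j)^2 .
$$
A small $\delta>0$ therefore lifts the extra zero mode of each pattern and makes the pattern stable, while every $x\notin V$ is unstable. By (O2), the only remaining states are $\pm\mathbf 1$. They are unstable because $\mathcal E_{\mathbf 1}(\xi^1)<0$. We have proved the following.

**Theorem 1.** *Let the synapses be symmetric. For $\gamma=1$, at most one pair $\pm x$ of binary states is stable. For $0<\gamma<1$ and no references, w.h.p. $p\le(\frac12-\varepsilon)N$ random patterns can be stored perfectly, whereas w.h.p. they cannot all be stable if*
$$
p\ge\Big[\big(1-\sqrt{(1-\gamma)/2}\big)^{-2}+\varepsilon\Big]N .
$$

An arbitrarily small gap thus makes the capacity extensive. The value $p_c=2$ in [1] is consistent with the theorem, since two Hebbian patterns are only neutrally stable.

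## III. Asymmetry effect

We now allow $J_{ij}\neq J_{ji}$. Three standard tools are needed.

**(W) Weak coupling** [14]. Let $0$ be a semisimple eigenvalue of $A_0$. Let the columns of $X$ and the rows of $R$ be bases of its right and left null spaces, with $RX=I$. The eigenvalues of $A_0+\delta A_1$ that tend to $0$ are $\delta(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $RA_1X$.

**(F) Fast variables.** As $\Omega\to\infty$, consider
$$
\dot v=Mv+M'y,\qquad \dot y=\Omega\big[(R+o(1))v+(S+o(1))y\big].
$$
If $S$ is unstable, so is the system. If $S$ is Hurwitz, then $\dim y$ eigenvalues have real part tending to $-\infty$, and the others converge to those of $M-M'S^{-1}R$. This follows by taking the limits of the matrix divided by $\Omega$, and of its characteristic polynomial divided by $\Omega^{\dim y}$.

**(C) Chains.** Take finitely many pairs $(A,s)$, where $s>0$ and $A$ is $n\times n$ with $A_{i,i+1}>0$ and $A_{ij}=0$ for $j>i+1$. Then one vector $\chi$ makes all the matrices $A-s\,e_n\chi^T$ Hurwitz.

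This is high-gain backstepping [15]. The case $n=1$ is clear. For larger $n$, let $\chi'$ work for the pairs $(A',A_{n-1,n})$, where $A'$ is the leading block of size $n-1$. Take $\chi=\Omega(\chi',1)$ and apply (F) to the last variable.

### A. The sine function without references

For $\gamma=1$, Eq. (3) gives $A_x(J)=J-\operatorname{diag}(x\circ Jx)$. Let $p\le(\frac12-\varepsilon)N$, $\Xi=[\xi^1\cdots\xi^p]$ and $E=[e_1\cdots e_p]$. By (O1), these $2p$ columns are linearly independent w.h.p.

Choose a unit vector $\psi$ orthogonal to the patterns, outside the span of the $2p$ columns, and orthogonal to no binary vector except the $\pm\xi^\mu$. This is possible by (O2) and $2p<N$. Choose $R$ with $R\Xi=RE=I$ and $R\psi=0$, and set
$$
J=(\Xi-\delta E)R-\Omega\,\psi\psi^T .
$$

For an unstored $x$, the matrix $A_x(-\psi\psi^T)$ is symmetric, and its quadratic form at $\xi^1$ equals $(\psi^Tx)^2>0$. Fix $\Omega$ so large that all these states are unstable at $\delta=0$.

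For $x=\xi^\mu$ and $\delta=0$ we have $A_x=J-I$. Its eigenvalues are $0$, $-1$ and $-1-\Omega$, and $0$ is semisimple with null bases $\Xi$ and $R$. The matrix in (W) is
$$
R\big(-ER+\xi^\mu_\mu e_\mu e_\mu^T\big)\Xi=-I+\xi_\mu^\mu(Re_\mu)(e_\mu^T\Xi).
$$
The last term has rank one and trace one. For small $\delta>0$, therefore, $p-1$ eigenvalues move to the left, and the remaining one is the uniform shift.

**Theorem 2.** *For $\gamma=1$ and arbitrary real synapses, w.h.p. $p\le(\frac12-\varepsilon)N$ random patterns can be stored perfectly without references.*

### B. One pattern per synapse

Let $\gamma>0$ be arbitrary. We shall describe the patterns as the zeros of a polynomial, and then build a feedback loop that is unstable unless this polynomial vanishes.

**Step 1: references supply low-rank feedback.** Suppose that $J$, a vector $f\in\mathbb R^N$ and a matrix $H$ of rank at most $\rho$ are such that
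$$
M_x=A_x(J)-\operatorname{diag}\big(f_iw(x_i)\big)+H \tag{5}
$$
is Hurwitz at the patterns and unstable at all other $x\in\{\pm1\}^N$. We claim that the patterns can then be stored perfectly with $4\rho+2$ references.

Write $H=(1+\gamma)^2\sum_{l=1}^\rho\beta_lc_l^T$. The references are $\mathsf O_\pm$, sensors $\mathsf S_{l\pm}$ and drivers $\mathsf D_{l\pm}$, where the subscript $\pm$ is the prescribed sign. Their inputs are $\Omega$ times the following weights. Weights on the same link are added.

- $\mathsf O_+$ has no input, and $\mathsf O_-$ receives $-1/\gamma$ from $\mathsf O_+$.
- $\mathsf S_{l\pm}$ receives $1$ from $\mathsf O_\pm$ and $\eta c_{lj}$ from each original oscillator $j$.
- $\mathsf D_{l\pm}$ receives $1$ from $\mathsf O_\pm$. For each sign $\sigma$, it also receives $1/(\eta s(\pm\sigma))$ from $\mathsf S_{l\sigma}$ and the negative of this from $\mathsf O_\sigma$.

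Besides its inputs $J_{ij}$, the original oscillator $i$ receives $f_i$ from $\mathsf O_+$. For each $l$ and each sign, it receives $\beta_{li}$ from $\mathsf D_{l\pm}$ and $-\beta_{li}$ from $\mathsf O_\pm$.

By a global flip we may assume that $\mathsf O_+$ has sign $+1$. Its row in (3) is zero, so deleting its row and column removes just the trivial eigenvalue. The other references are fast variables, and their block $S$ is triangular in the order listed.

If some reference has the wrong sign, the first such reference has diagonal entry $1/\gamma$ or $\gamma+O(\eta)$ in $S$. The state is then unstable by (F).

If all signs are right, the diagonal entries are $-1+O(\eta)$. Eliminating the fast variables gives $v_{\mathsf O_-}=0$ and
$$
v_{\mathsf S_{l\pm}}=\eta(1+O(\eta))\sum_jc_{lj}s(\pm x_j)v_j,\qquad
v_{\mathsf D_{l\pm}}=\frac{v_{\mathsf S_{l+}}+v_{\mathsf S_{l-}}}{\eta}.
$$
The diagonal contributions of the weights $\pm\beta_{li}$ cancel, and $s(1)+s(-1)=1+\gamma$. The reduced matrix is therefore $M_x+O(\eta)$. Taking $\eta$ small and then $\Omega$ large proves the claim.

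**Step 2: quadratic forms with prescribed zeros.** The following lemma is a multipartite variant of results of Abbe, Shpilka and Wigderson and of Baldi and Vershynin [16], who treat all monomials of bounded degree.

**Lemma.** *Fix $m\ge2$. Let $\Gamma$ be a graph on $n$ vertices containing all edges between $m$ disjoint sets $B_1,\dots,B_m$ of size $n/m+O(1)$. Put $\Phi(x)=(x_ix_j)_{ij\in\Gamma}$, and take $q\le(1-1/m-\varepsilon)n^2/2$ independent uniform binary vectors $\xi^\mu$. W.h.p. the $\Phi(\xi^\mu)$ are linearly independent, and every $\Phi(x)$ in their span, with $x$ binary, equals some $\pm\Phi(\xi^\mu)$.*

*Proof.* Choose $T\subset B_1$ of size $\lfloor\theta n\rfloor$, where $\theta=\min\{\varepsilon/4,1/(2m)\}$. Let $\Gamma'$ consist of the edges not meeting $T$, and define $\Phi'$ accordingly. For large $n$, $\Gamma'$ has at least $q+\varepsilon n^2/5$ edges.

We first show that the $\Phi'(\xi^\mu)$ are linearly independent. Given $\xi^1,\dots,\xi^{\mu-1}$, the forms supported on $\Gamma'$ that vanish at these points make a space $U$ of dimension at least $\varepsilon n^2/5$. The vector $\Phi'(\xi^\mu)$ lies in the span of its predecessors only if all of $U$ vanishes at $\xi^\mu$.

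Write each form in $U$ that involves only $x_1,\dots,x_j$ as $x_jL+L'$, with $L$ and $L'$ in earlier variables. Let $\mathcal L_j$ be the space of the linear forms $L$ so obtained. Then $\sum_j\dim\mathcal L_j=\dim U$. Hence at least $d=\varepsilon n/10$ indices have $\dim\mathcal L_j\ge d$.

Reveal the coordinates of $\xi^\mu$ in order. At each such index, all of $\mathcal L_j$ vanishes with probability at most $2^{-d}$, by (O1). Otherwise at most one value of $x_j$ allows all of $U$ to vanish. So $U$ vanishes at $\xi^\mu$ with probability at most $(n+1)2^{-d}$. A union bound over $\mu$ gives independence.

Next put $a=\lceil2/\theta\rceil$. For any $a'\le a$ of the points, all $2^{a'}$ sign combinations occur among their coordinates in $T$, and also among those in $B_2$. This fails with total probability at most $n^{O(1)}(1-2^{-a})^{|T|}$. In particular, any $a$ or fewer of the restrictions $\xi^\mu|_{B_2}$ are linearly independent.

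Suppose that $\Phi(x)=\sum_\mu\lambda_\mu\Phi(\xi^\mu)$. Then
$$
\sum_\mu\lambda_\mu\,\xi_j^\mu\,\xi^\mu|_{B_2}=x_j\,x|_{B_2}\qquad(j\in T). \tag{6}
$$
Condition on the coordinates of the points outside $T$. By the independence of the $\Phi'(\xi^\mu)$, each $x$ now determines at most one $\lambda$. If this $\lambda$ has at least $a$ nonzero entries, then for each $j\in T$, Eq. (6) is a system of rank at least $a$ in the fresh signs $(\xi^\mu_j)_\mu$. By (O1), the probability that it holds for some such $x$ is at most $2^n2^{-a|T|}\to0$.

If $\lambda$ has $a'<a$ nonzero entries, the left side of (6) takes $2^{a'}$ values as $j$ runs over $T$. The right side takes at most two values and is nonzero. Hence $a'=1$, and the nonzero coefficient is $\pm1$. ∎

A generic form that vanishes at the points $\xi^\mu$ vanishes at a binary $x$ only if $\Phi(x)$ lies in their span. We use the lemma in this way.

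Fix $m\ge3$ and let $p\le(1-1/m-\varepsilon)N^2$. Set aside a set $B_0$ of seven of the $N$ oscillators, one of which is called the tag $t$. Divide the rest into intervals $B_1,\dots,B_m$ of size $N/m+O(1)$, with union $B$. Choose $i_+\in B_m$ and $i_-\in B_1$. Let $\Gamma_\pm$ consist of all edges between different intervals, together with the edges from $i_\pm$ to $B_0$.

Split the patterns into two classes according to $\xi^\mu_t=\pm1$. W.h.p. each class satisfies the size condition of the lemma, with $\varepsilon/2$ in place of $\varepsilon$. Multiplying its members by independent random signs makes them uniform and does not change $\Phi$.

Each $\Gamma_\pm$ is connected and contains a triangle, so $\Phi(x)=\pm\Phi(\xi^\mu)$ forces $x=\pm\xi^\mu$. We thus obtain forms $Q_\pm$, supported on $\Gamma_\pm$, such that
$$
Q_{x_t}(x)=0\iff x\in\{\xi^1,\dots,\xi^p\}. \tag{7}
$$

**Step 3: writing the forms into the synapses.** Let $J^0_{i,i+1}=J^0_{i+1,i}=1$ within each interval, with all other entries zero. On each interval, $A_x(J^0)$ is tridiagonal with positive off-diagonal entries. By (C), there is a matrix $H_0$ on $B$, of rank at most $m$, such that $A_x(J^0)|_{B\times B}+H_0$ is Hurwitz for every $x$.

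We take $J=J^0+\delta W$, where the rows of $W$ in $B_0$ are zero, and put $K_x=A_x(J)|_{B\times B}+H_0$. Since $s(\sigma)-w(\sigma)=\gamma(1-\sigma)$, every $c\in\mathbb R^B$ satisfies
$$
c^TK_x\mathbf 1=\text{const}-\gamma\sum_{\substack{i,j\in B\\ i<j}}(c_iJ_{ij}+c_jJ_{ji})x_ix_j-\frac{1+\gamma}{2}\sum_{i\in B,\,j\in B_0}c_iJ_{ij}x_ix_j, \tag{8}
$$
where the constant does not depend on $x$.

For $i\in B_a$ define
$$
c_i^+=(-1)^i(a-1),\qquad c_i^-=(-1)^i(m-a).
$$
The alternating signs remove $J^0$ from the sums in (8). For $i\in B_a$ and $j\in B_{a'}$ with $a\ne a'$, the map
$$
(W_{ij},W_{ji})\mapsto\big(c^+_iW_{ij}+c^+_jW_{ji},\ c^-_iW_{ij}+c^-_jW_{ji}\big)
$$
has determinant $\pm(m-1)(a-a')\neq0$. Also, $c^\pm$ is nonzero at $i_\pm$ and zero at $i_\mp$. We can therefore choose $W$ so that the nonconstant part of (8) is $\delta Q_\pm(x)$ for $c=c^\pm$. Then we fix $\delta>0$ so small that every $K_x$ is Hurwitz.

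Using two non-tag oscillators of $B_0$, enlarge $K_x$ to $K_x\oplus\operatorname{diag}(-1,-2)$, and keep the same name. The two new entries of each $c^\pm$ can be chosen to cancel both $(c^\pm)^T\mathbf 1$ and the constant in (8). This gives
$$
(c^{x_t})^T\mathbf 1=0,\qquad (c^{x_t})^TK_x\mathbf 1=F(x):=\delta Q_{x_t}(x). \tag{9}
$$

**Step 4: a loop that tests $F=0$.** Put $T_x(z)=(c^{x_t})^T(z-K_x)^{-1}\mathbf 1$. By (9), $z^2T_x(z)\to F(x)$ as $|z|\to\infty$. Since $K_x$ is Hurwitz, this function is bounded on $\operatorname{Re}z\ge0$.

Take a $4\times4$ companion matrix $G$ and vectors $b,b'$ with
$$
\det(z-G)=(z+\omega)^4,\qquad b'^T(z-G)^{-1}b=\frac{\kappa\,\omega^3z^3}{(z+\omega)^4},
$$
where $\kappa,\omega>0$. Assign $y\in\mathbb R^4$ to the four remaining non-tag oscillators of $B_0$, and consider
$$
\dot v=K_xv+\mathbf 1\,b'^Ty,\qquad \dot y=Gy+b\,(c^{x_t})^Tv. \tag{10}
$$
Its characteristic polynomial is $(z+\omega)^4\det(z-K_x)$ times
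$$
1-\frac{\kappa\zeta}{(1+\zeta)^4}\,z^2T_x(z),\qquad \zeta=z/\omega .
$$
As $\omega\to\infty$, this factor converges to $1-\kappa F(x)\zeta/(1+\zeta)^4$, uniformly on $\operatorname{Re}\zeta\ge0$. Indeed, the prefactor is small for $|\zeta|\le\omega^{-1/2}$, and otherwise $|z|\ge\omega^{1/2}$.

If $F(x)=0$, the limit is $1$, so (10) is Hurwitz for large $\omega$.

If $F(x)\ne0$, then as $\kappa\to\infty$, three roots of $(1+\zeta)^4=\kappa F(x)\zeta$ are asymptotic to the cube roots of $\kappa F(x)$. For either sign of $F(x)$, one of these has positive real part. We choose $\kappa$ large and then $\omega$ large. By Rouché's theorem, (10) is unstable.

By (7), system (10) is thus Hurwitz at the patterns and unstable at all other states.

**Step 5: bringing the loop into the form (5).** The tag oscillator performs the switch between $c^+$ and $c^-$. Put $c''=\frac32(c^--c^+)$ and $c'=c^--c''$. In (10), replace $(c^{x_t})^Tv$ by $c'^Tv+v_t$, where
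$$
\dot v_t=\Omega'\big[c''^Tv-(2+x_t)v_t\big].
$$
Since $c'+c''/(2+x_t)=c^{x_t}$, tool (F) shows that the conclusion of Step 4 persists for large $\Omega'$.

The resulting $N\times N$ matrix is
$$
\mathcal M_x=A_x(J)-U_x-\operatorname{diag}(f_iw(x_i))+H'.
$$
Here $U_x$ is the $B\times B_0$ part of $A_x(J)$, and $f$ is zero except for $f_t=2\Omega'/(1+\gamma)$. The matrix $H'$ does not depend on $x$. It consists of $H_0$, the term $\mathbf 1b'^T$ and seven rows, so its rank is at most $m+8$.

It remains to restore $U_x$. Let $\Delta$ be diagonal, equal to $1$ on $B$ and to $\eta'>0$ on $B_0$, and put $H=\Delta H'\Delta^{-1}$. Then the matrix (5) satisfies
$$
\Delta^{-1}M_x\Delta=\mathcal M_x+\eta'U_x .
$$
For small $\eta'$, Step 1 applies with $\rho=m+8$.

**Step 6: the matching upper bound.** Let $n=N+k$ with $k=o(N)$. The stability of $x$ is decided by the signs of the $n-1$ Hurwitz determinants of $\det(z-A_x)/z$. These are polynomials of degree at most $n^2$ in the $d=n(n-1)$ weights.

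By Warren's bound [17], $L\ge d$ polynomials of degree at most $D$ in $d$ real variables have at most $(8eDL/d)^d$ sign patterns, zeros included. With $L=(n-1)2^n$, there are at most
$$
(8e\,n2^n)^{n^2}=2^{(1+o(1))N^3}
$$
possible sets of stable states.

Under perfect storage this set has at most $2p$ elements. For a given such set, its restrictions to the original oscillators include all $p$ patterns with probability at most $(2p/2^N)^p$. At $p=(1+\varepsilon)N^2$, the product of the two bounds is $2^{-(\varepsilon-o(1))N^3}$. It also tends to zero at $p=2^{N-2}$, and hence in between, since $p\log(2p/2^N)$ is convex.

Steps 1–6 give our main result.

**Theorem 3.** *Fix $\gamma>0$, $m\ge3$ and $\varepsilon>0$, and allow arbitrary real synapses.*

*(a) With $4m+34$ references, w.h.p. $p\le(1-1/m-\varepsilon)N^2$ random patterns can be stored perfectly.*

*(b) With $o(N)$ references, or none, w.h.p. no network stores $p$ random patterns perfectly if $(1+\varepsilon)N^2\le p\le2^{N-2}$.*

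## IV. Memory capacity of models with gaps

Let $0<\gamma<1$, so that $0<r<1$. We now show that a gap permits a quadratic capacity without references.

Fix an integer $h>4+3/r$ and let $p\le(1-\varepsilon)N^2/h^2$. Divide the $N$ oscillators into blocks $B_1,\dots,B_h$ of size $N/h+O(1)$, and divide each block into two halves. By Hoeffding's inequality, w.h.p. the mean of every pattern on every half is at most $N^{-1/3}$ in absolute value.

**Rigid blocks.** Consider one block, whose halves have sizes $n_1$ and $n_2$. For $i$ in half $a$ and $j$ in half $b$, put $J^0_{ij}=\beta_{ab}/n_b$, where
$$
\beta=\begin{pmatrix}-3&3\\-1&1\end{pmatrix}+D,\qquad D=\frac1{1-r}\begin{pmatrix}1&0\\0&1/4\end{pmatrix}.
$$
Let $\ell_i=-1/(2n_1)$ on the first half and $\ell_i=3/(2n_2)$ on the second. Then $\sum_i\ell_i=1$, and $\ell_iJ^0_{ij}$ is symmetric. Hence $\ell$ is a left null vector of (2) for every $x$.

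A pattern $x$ divides the block into four classes, by half and by sign. Vectors with zero sum on each class form an invariant subspace of (2), with eigenvalues $-\frac{1+\gamma}2rD_{aa}+o(1)<0$.

The complementary invariant subspace consists of the vectors $u_i=y_a+x_iy_a'$, where $i$ is in half $a$. On it, system (2) converges to $\frac{1+\gamma}2$ times
$$
r(\beta-D)\oplus(\beta-rD)=r\begin{pmatrix}-3&3\\-1&1\end{pmatrix}\oplus\begin{pmatrix}-2&3\\-1&5/4\end{pmatrix}.
$$
The first summand has eigenvalues $0$ and $-2r$. The second has trace $-3/4$ and determinant $1/2$. So every pattern is stable in the isolated block.

We next exclude marginal states. For a given $x$, adding $\delta\,\ell_j/w(x_ix_j)$ to $J^0_{ij}$ keeps $\ell_iJ^0_{ij}$ symmetric. It adds $\delta(\mathbf 1\ell^T-I)$ to the matrix of (2), and so shifts all eigenvalues except the trivial one by $-\delta$. Within this symmetry class, the weights for which $x$ is either stable or unstable are therefore open and dense. After a small perturbation, every state of every block is stable or unstable, and the patterns remain stable.

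**Coupling the blocks.** For $i$ and $j$ in different blocks, put $J_{ij}=\delta W_{ij}/\ell_i$, where $\delta>0$ will be chosen last. If $x$ is unstable in some isolated block, it remains unstable for small $\delta$. Otherwise, by (W), $x$ is stable or unstable whenever the following system is:
$$
\dot y_a=\sum_{b\ne a}M_{ab}(x)(y_b-y_a),\qquad M_{ab}(x)=\sum_{i\in B_a,\,j\in B_b}W_{ij}\,w(x_ix_j). \tag{11}
$$
Let $m_a$ be the mean of $x$ on $B_a$. Weights that are constant on $B_a\times B_b$ give $M_{ab}=\nu_{ab}(1+m_am_b/r)$, with any desired $\nu_{ab}$.

For $a<h$, choose $\nu_{ab}=-1$ if $b<a$, $\nu_{a,a+1}=1$, and $\nu_{ab}=0$ otherwise. Suppose for the moment that all $m_a=0$. In the differences $z_a=y_{a+1}-y_a$, system (11) then has the chain form in (C), and its last row can be chosen freely through the $\nu_{hb}$. Fix the $\nu_{hb}$ so that this chain is Hurwitz. Since the patterns have $m_a=o(1)$, system (11) is stable at each of them.

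**The test.** For each $b<h$, apply the lemma to the complete bipartite graph on $B_h\cup B_b$. As in (O2), we may include $\mathbf 1$ as an additional point. The vector $(w(x_ix_j))$ on this graph is proportional to $\Psi(x)=r\Phi(\mathbf 1)+\Phi(x)$. If $\Psi(x)=\sum_\mu\lambda_\mu\Psi(\xi^\mu)$, then
$$
\Phi(x)=\sum_\mu\lambda_\mu\Phi(\xi^\mu)+r\Big(\sum_\mu\lambda_\mu-1\Big)\Phi(\mathbf 1).
$$
By the lemma, exactly one coefficient on the right is nonzero, and it is $\pm1$. It cannot be the last, which would then equal $-r$. Hence some $\lambda_\mu=1$, and $x=\pm\xi^\mu$ on $B_h\cup B_b$.

There is therefore a function
$$
Q_b(x)=\sum_{i\in B_h,\,j\in B_b}W'_{ij}\,w(x_ix_j)
$$
that vanishes exactly at such $x$. W.h.p. the restrictions of the patterns to $B_h$ are distinct up to sign. The common zeros of $Q_1,\dots,Q_{h-1}$ are then exactly the $\pm\xi^\mu$.

Add $\Lambda^bQ_b(x)$ to $M_{hb}(x)$, with $\Lambda$ large. This does not change (11) at the patterns. For any other $x$, let $b$ be the largest index with $Q_b(x)\neq0$. Then $y_h$ is a fast variable, with leading equation
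$$
\dot y_h=\Lambda^bQ_b(x)(y_b-y_h).
$$
If $Q_b(x)<0$, the system is unstable by (F).

If $Q_b(x)>0$, tool (F) reduces (11) to its first $h-1$ equations with $y_h=y_b$. We have $\sum_{a'<a<h}m_am_{a'}\ge-(h-1)/2$, so the trace of the reduced system is at least
$$
\sum_{a'<a<h}\Big(1+\frac{m_am_{a'}}r\Big)-(h-1)\Big(1+\frac1r\Big)\ \ge\ \frac{h-1}{2}\Big(h-4-\frac3r\Big)>0 .
$$
The system is again unstable. Choosing $\Lambda$ large and then $\delta$ small, we obtain the following.

**Theorem 4.** *Let $0<\gamma<1$, and let $h$ be a fixed integer greater than $4+3(1+\gamma)/(1-\gamma)$. With arbitrary real synapses and no references, w.h.p. $p\le(1-\varepsilon)N^2/h^2$ random patterns can be stored perfectly.*

By Theorem 3(b), the order $N^2$ is optimal. At the value $\gamma=0.25$ favored in [1], symmetric synapses hold fewer than $6.7N$ patterns, while asymmetric synapses hold $(1-\varepsilon)N^2/100$.

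## V. Conclusion

We have bounded how far the perfect memory capacity of [1] can be raised by the choice of real synapses. A bounded capacity is forced when the synapses are symmetric and $\gamma=1$. A gap alone gives order $N$, and asymmetry alone gives at least order $N$. Together they give order $N^2$. With a bounded number of references, asymmetric synapses come arbitrarily close to the optimum of one pattern per synapse for every $\gamma>0$.

Our constructions are not local learning rules, and they use widely separated weights. High precision is unavoidable: by the count in Step 6, storing order $N^2$ patterns perfectly requires order $N$ bits per synapse. We have not estimated the basins of attraction, nor excluded attractors that are not binary states.

Three questions remain open: the sharp constant in Theorem 1, the sharp constant in Theorem 4, and whether the sine function without references can store more than order $N$ patterns.
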